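\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}

\begin{document}

\title{A Short Proof of Optimal Frequency Selection for Parallel Real-Time Systems with Malleable Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we revisit the algorithm of Fisher, Goossens, Hettiarachchi and Paolillo for the lowest shared frequency at which malleable implicit-deadline sporadic tasks are feasible on identical cores. As in their model, speedups are strictly increasing and concave, any positive frequency may be chosen, and preemption and migration are free. We give a short, self-contained proof that the algorithm is correct. We first show that every value of its output formula is a lower bound on the frequency. We then show that a wrap-around schedule attains the value it selects. No earlier schedulability result is assumed, and the monotonicity theorem and the four-case analysis of the original proof are not needed.
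\end{abstract}

\section{Introduction}

Energy is a scarce resource in embedded systems, and multicore platforms offer a way to save it: a job that is spread over several cores can meet its deadline under a slower clock. Each additional core helps less than the previous one, however, and is taken away from the other jobs. A designer therefore needs to know how far the clock can be slowed. Fisher et al.~\cite{FGHP} answered this question for malleable implicit-deadline sporadic tasks with strictly increasing, concave speedups, on $m$ identical cores that share one continuously adjustable frequency. Their algorithm finds a vector $\bar\kappa$ of processor counts by binary search and substitutes it into an explicit ratio $\Psi$. Their main theorem \cite[Theorem~4]{FGHP} states that the result is the minimum feasible frequency. In this paper, we prove that theorem, for the same algorithm and model, directly from the definition of a schedule. The key observation is that $\Psi$ is a lower bound for \emph{every} vector of processor counts, whether or not the vector is the right one.

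\section{Related Work}

Two lines of research lead to this problem. In real-time scheduling, Collette et al.~\cite{CCG} obtained an exact feasibility test for malleable sporadic tasks, using an exchange argument for necessity and their \emph{canonical schedule} for sufficiency. The proof in~\cite{FGHP} is built on that test. (A later version of that work is~\cite{PGHF}; our comparisons refer to the text of~\cite{FGHP}.) In makespan minimization, B{\l}a\.zewicz et al.~\cite{B04,B06} treat one-shot malleable jobs with concave speedups. They solve a relaxation with fractional processors, based on the theory of W\k{e}glarz~\cite{W82}, and convert its solution into a schedule. Barketau et al.~\cite{BKWM} extend these results to any number of jobs, and Sanders and Speck~\cite{SS} give a faster algorithm.

Our tools are classical. The schedule in Property~\ref{prop:upper} is McNaughton's wrap-around rule~\cite{McN}, as used in the canonical schedule, combined with deadline partitioning~\cite{DPFair}. The weighted count in Property~\ref{prop:lower} is an instance of weak linear programming duality. That convex power favors a constant speed is known from~\cite{YDS,IY}. Our contribution is to read $\Psi$ as a dual bound and to derive the theorem from this reading by a short argument.

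\section{Models}

\subsection{Parallel Task Model}

The system $\tau$ consists of $n\geq1$ tasks $\tau_i=(e_i,p_i,\Gamma_i)$, where $e_i$ and $p_i$ are positive reals. Task $\tau_i$ releases jobs at nonnegative times that are at least $p_i$ apart. A job released at time $a$ needs at most $e_i$ units of work within its \emph{window} $[a,a+p_i)$, so the windows of one task are disjoint. We write $u_i\equals e_i/p_i$.

Jobs are \emph{malleable}: the set of cores held by a job may change at any instant, at no cost. With $j$ cores at frequency $f$, a job of $\tau_i$ progresses at rate $\gamma_{i,j}f$. Here $\Gamma_i=(\gamma_{i,0},\ldots,\gamma_{i,m})$ and $\gamma_{i,0}=0$. The increments $\delta_{i,k}\equals\gamma_{i,k+1}-\gamma_{i,k}$ are assumed to satisfy
\begin{equation}\label{eq:concave}
\delta_{i,0}\geq\delta_{i,1}\geq\cdots\geq\delta_{i,m-1}>0 .
\end{equation}
The work-limited and sub-linear speedup restrictions of~\cite{FGHP} imply~\eqref{eq:concave}, and we use nothing else about the speedups.

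\subsection{Power/Processor Model}

There are $m\geq1$ identical cores with a common frequency, which may be any positive real. Under dynamic voltage and frequency scaling (DVFS), the frequency is a locally integrable function $f(t)$ of time. Core assignments are measurable in $t$. The number $\ell$ of active cores is fixed before runtime, and the platform dissipates power $P(f,\ell)$, which is non-decreasing and convex in $f$. We take $\ell=m$ until Corollary~\ref{cor:pair}. Running times count arithmetic operations and comparisons, and $\log m$ stands for $\max(1,\log_2m)$.

\subsection{Feasibility}

\begin{definition}[Feasible frequency]
A frequency $f$ is \emph{feasible} if every collection of jobs that $\tau$ can release has a schedule at constant frequency $f$ that meets all deadlines. The least feasible frequency is denoted by $f_{MIN}$.
\end{definition}

The existence of $f_{MIN}$ is part of what we prove. Any frequency above a feasible one is feasible: keep the same assignment of cores, and let them idle when a job finishes early.

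\section{Lower Bounds and the Non-Necessity of DVFS}

Throughout, $\vec\kappa$ ranges over $\{0,\ldots,m-1\}^n$.

\begin{definition}[The ratio of~\cite{FGHP}]
Let $\Psi(\vec\kappa)\equals A(\vec\kappa)/B(\vec\kappa)$, where
\[
A(\vec\kappa)\equals\sum_{i=1}^n\frac{u_i}{\delta_{i,\kappa_i}},\quad
B(\vec\kappa)\equals m+\sum_{i=1}^n\Bigl(\frac{\gamma_{i,\kappa_i}}{\delta_{i,\kappa_i}}-\kappa_i\Bigr).
\]
\end{definition}

By~\eqref{eq:concave}, each core added beyond the first $k$ gains at most $\delta_{i,k}$, and each core removed from the first $k$ loses at least $\delta_{i,k}$. Hence, for $0\leq j\leq m$ and $0\leq k<m$,
\begin{equation}\label{eq:tangent}
\frac{\gamma_{i,j}}{\delta_{i,k}}\leq j+\frac{\gamma_{i,k}}{\delta_{i,k}}-k .
\end{equation}
Taking $j=0$ gives $B(\vec\kappa)\geq m$, so $\Psi(\vec\kappa)$ is well defined and positive.

Give each unit of work of $\tau_i$ the weight $1/\delta_{i,\kappa_i}$. The tasks then demand weighted work at rate $A(\vec\kappa)$, while the platform supplies it at rate at most $B(\vec\kappa)f$. The next property makes this precise. In the \emph{periodic scenario}, each $\tau_i$ releases jobs of size $e_i$ at times $0,p_i,2p_i,\ldots$

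\begin{property}\label{prop:lower}
If a schedule with frequency $f(t)$ meets all deadlines of the periodic scenario, then for every $\vec\kappa$,
\[
\liminf_{T\to\infty}\frac1T\int_0^Tf(t)\,dt\geq\Psi(\vec\kappa).
\]
In particular, every feasible frequency is at least $\Psi(\vec\kappa)$.
\end{property}

\begin{proof}
Let $j_i(t)$ cores execute $\tau_i$ at time $t$, so that $\sum_ij_i(t)\leq m$. Summing~\eqref{eq:tangent} over $i$, with $j=j_i(t)$ and $k=\kappa_i$, gives
\[
\sum_{i=1}^n\frac{\gamma_{i,j_i(t)}}{\delta_{i,\kappa_i}}\leq B(\vec\kappa).
\]
Multiply by $f(t)$ and integrate over $[0,T]$. By time $T$, task $\tau_i$ has received at least $\lfloor T/p_i\rfloor e_i\geq u_iT-e_i$ units of work, so
\[
A(\vec\kappa)\,T-\sum_{i=1}^n\frac{e_i}{\delta_{i,\kappa_i}}\leq B(\vec\kappa)\int_0^Tf(t)\,dt .
\]
Divide by $B(\vec\kappa)\,T$ and let $T\to\infty$.
\end{proof}

The following consequence is not used in the proof of the main theorem. It shows that DVFS cannot reduce worst-case average power once some $\Psi(\vec\kappa)$ is known to be feasible.

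\begin{property}\label{prop:power}
For every schedule as in Property~\ref{prop:lower} and every $\vec\kappa$,
\[
\liminf_{T\to\infty}\frac1T\int_0^TP(f(t),m)\,dt\geq P(\Psi(\vec\kappa),m).
\]
\end{property}

\begin{proof}
Put $\psi=\Psi(\vec\kappa)$. As $P(\cdot,m)$ is convex and non-decreasing, there is an $s\geq0$ with $P(f,m)\geq P(\psi,m)+s(f-\psi)$ for all $f>0$. Average this over $[0,T]$ and apply Property~\ref{prop:lower}.
\end{proof}

\section{Optimal Processor/Frequency Selection}

We first give a condition under which the lower bound is attained. We then recall the algorithm of~\cite{FGHP}, illustrate it, and prove it correct.

\subsection{Background}

For $1\leq k\leq m$, let $q_{i,k}\equals u_i/\gamma_{i,k}$. This is the frequency at which $k$ dedicated cores just suffice for $\tau_i$, and it decreases with $k$. For $0\leq k<m$, let
\[
M_i(f,k)\equals k+\frac{u_i/f-\gamma_{i,k}}{\delta_{i,k}} .
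\]
Since $\sum_iM_i(f,\kappa_i)=m+A(\vec\kappa)/f-B(\vec\kappa)$, we have
\begin{equation}\label{eq:equiv}
\sum_{i=1}^nM_i(f,\kappa_i)\leq m\iff f\geq\Psi(\vec\kappa).
\end{equation}

\begin{definition}[Fitting vector]
The vector $\vec\kappa$ \emph{fits} the frequency $f$ if, for every $i$,
\begin{align}
f&\leq q_{i,\kappa_i}&&\text{when }\kappa_i>0,\label{eq:fit1}\\
f&\geq q_{i,\kappa_i+1}&&\text{when }\kappa_i<m-1.\label{eq:fit2}
\end{align}
\end{definition}

\subsection{Feasibility Criterion}

\begin{property}\label{prop:upper}
If $\vec\kappa$ fits $f$ and $f\geq\Psi(\vec\kappa)$, then $f$ is feasible.
\end{property}

\begin{proof}
Write $M_i(f,\kappa_i)=\kappa_i+\lambda_i$. Then $\lambda_i\geq0$, by~\eqref{eq:fit1} or because $\gamma_{i,0}=0$. By~\eqref{eq:equiv}, we can lay half-open intervals $I_1,\ldots,I_n$ of lengths $\kappa_i+\lambda_i$ end to end inside $[0,m)$. Also $\lambda_i\leq1$: this follows from~\eqref{eq:fit2} if $\kappa_i<m-1$, and from $I_i\subseteq[0,m)$ otherwise.

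Consider a time slice $[a,a+L)$. At time $a+\theta L$, where $0\leq\theta<1$, give core $c\in\{0,\ldots,m-1\}$ to the task whose interval contains $c+\theta$, if there is one. The interval $I_i$ contains $\kappa_i+1$ points of $\theta+\mathbb Z$ for a fraction $\lambda_i$ of the values of $\theta$, and $\kappa_i$ points for the others. Thus the slice supplies $\tau_i$ with
\[
Lf\,(\gamma_{i,\kappa_i}+\lambda_i\delta_{i,\kappa_i})=Lu_i
\]
units of work. Cores idle when their task has no pending job.

Given a collection of jobs, cut time into slices at all releases and deadlines; a bounded interval contains finitely many of these. Each window of $\tau_i$ is a union of slices of total length $p_i$, so its job is supplied with $p_iu_i=e_i$ units of work.
\end{proof}

If the periods are integers, as in~\cite{CCG}, one can use unit slices whatever the release times. The assignment then has period one, so every window is again supplied with $e_i$ units. This is the canonical schedule.

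\subsection{Algorithm Description}

Algorithms~\ref{alg:test} and~\ref{alg:min} are those of~\cite{FGHP} in our notation. The sentinel $\gamma_{i,m+1}=\infty$ used there amounts to the convention $M_i(f,m)\equals m$.

\begin{algorithm}
\caption{$\mathsf{test}(f)$}\label{alg:test}
\For{$i=1,\ldots,n$}{
$k_i\leftarrow\max\{k\in\{0,\ldots,m\}\mid\gamma_{i,k}f<u_i\}$\;
}
\Return{$\sum_iM_i(f,k_i)\leq m$}\;
\end{algorithm}

\begin{algorithm}
\caption{Minimum frequency}\label{alg:min}
\For{$i=1,\ldots,n$}{
\eIf{$\mathsf{test}(q_{i,m})$}{
$\bar\kappa_i\leftarrow m-1$\;
}{
$\bar\kappa_i\leftarrow\min\{0\leq k<m\mid\textbf{not }\mathsf{test}(q_{i,k+1})\}$\;
}
}
\Return{$\Psi(\bar\kappa)$}\;
\end{algorithm}

\begin{property}\label{prop:test}
Suppose that $n\geq2$ or $f\geq q_{1,m}$, as is the case in every call made by Algorithm~\ref{alg:min}. Then $\mathsf{test}(f)$ is true if and only if $f$ is feasible.
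\end{property}

\begin{proof}
If all $k_i<m$, then $\vec k=(k_1,\ldots,k_n)$ fits $f$. By~\eqref{eq:equiv} the test checks whether $f\geq\Psi(\vec k)$, which is necessary by Property~\ref{prop:lower} and sufficient by Property~\ref{prop:upper}. If some $k_i=m$, then even $m$ cores are too slow for $\tau_i$, so $f$ is infeasible. In that case $n\geq2$, and the test fails because its $i$th term is $m$ and the other terms are positive.
\end{proof}

The hypothesis is needed: for a single task, the sentinel makes the test accept every $f<q_{1,m}$.

\subsection{An Example}

The example of~\cite{FGHP} has $m=3$, $u_1=3/2$ and $u_2=3/4$, with speedups $(1,1.5,2)$ and $(1,1.2,1.3)$ on one, two and three cores. The algorithm finds $\bar\kappa=(2,0)$, which gives the tasks the weights $2$ and $1$. They demand weighted work at rate $A=15/4$, and no division of the three cores supplies more than $Bf=4f$. Hence $f\geq15/16$. At $f=15/16$ the intervals of Property~\ref{prop:upper} have lengths $2.2$ and $0.8$. So $\tau_1$ runs on all three cores for a fifth of each slice, and leaves one core to $\tau_2$ for the rest.

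\subsection{Proof of Correctness}

\begin{theorem}[Fisher et al.~\cite{FGHP}]\label{thm:main}
For every implicit-deadline sporadic system of $n$ malleable tasks satisfying~\eqref{eq:concave} on $m$ identical cores, $f_{MIN}$ exists and
\[
f_{MIN}=\Psi(\bar\kappa),
\]
where $\bar\kappa$ is the vector computed by Algorithm~\ref{alg:min}. The algorithm can be run in $O(n^2\log^2m)$ time.
\end{theorem}

\begin{proof}
By Property~\ref{prop:test}, and since raising the frequency preserves feasibility, the algorithm ensures that
\begin{itemize}
\item[(a)] $q_{i,\bar\kappa_i}$ is feasible when $\bar\kappa_i>0$;
\item[(b)] $q_{i,\bar\kappa_i+1}$ is infeasible when $\bar\kappa_i<m-1$.
\end{itemize}
Let $f$ be the largest among $\Psi(\bar\kappa)$ and the frequencies in~(b). Every feasible frequency is at least $\Psi(\bar\kappa)$ by Property~\ref{prop:lower}, and exceeds those in~(b), so it is at least $f$. In particular the frequencies in~(a) are at least $f$, and therefore $\bar\kappa$ fits $f$. By Property~\ref{prop:upper}, $f$ is feasible, so $f=f_{MIN}$. Being feasible, $f$ is none of the frequencies in~(b). Hence $f=\Psi(\bar\kappa)$.

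Each test takes $O(n\log m)$ time, with the $k_i$ found by binary search. Each $\bar\kappa_i$ is found by binary search with $O(\log m)$ tests.
\end{proof}

Together with Property~\ref{prop:lower}, the theorem gives the formula
\[
f_{MIN}=\max_{\vec\kappa}\Psi(\vec\kappa).
\]
It also settles the choice of the number of active cores.

\begin{corollary}\label{cor:pair}
Assume~\eqref{eq:concave}, and let $P$ be non-decreasing and convex in the frequency. Let $f_\ell$ be the output of Algorithm~\ref{alg:min} for $\ell$ cores, and let $\ell^*$ minimize $P(f_\ell,\ell)$ over $1\leq\ell\leq m$. Running $\ell^*$ cores at constant frequency $f_{\ell^*}$ minimizes worst-case long-run average power among all schemes that meet every deadline with a fixed number of active cores, including those that use DVFS. This pair is found in $O(mn^2\log^2m)$ time and $m$ evaluations of $P$.
\end{corollary}

\begin{proof}
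Truncated speedup vectors still satisfy~\eqref{eq:concave}, so all of the above holds with $\ell$ in place of $m$. By Theorem~\ref{thm:main}, $f_\ell$ is feasible on $\ell$ cores, and it costs $P(f_\ell,\ell)$ in every scenario. By Property~\ref{prop:power}, no scheme with $\ell$ cores does better in the periodic scenario.
\end{proof}

\section{Discussion}

The proof of Theorem~\ref{thm:main} consists of one summed inequality, one wrap-around schedule, a check of the test, and the closing paragraph. The proof in~\cite{FGHP} rescales the tasks and imports the test of~\cite{CCG}. It then shows, by examining breakpoints, that the processor demand is monotone in $f$, and distinguishes four cases for $\bar\kappa_i$. The makespan approach~\cite{B04,B06} characterizes the optimum of a fractional relaxation, locates it on piecewise linear curves, and converts it into a schedule. Both routes start from the optimum and must identify the linear piece on which it lies.

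Here the lower bound holds on every piece, so it can be applied to $\bar\kappa$ before anything is known about that vector. The exchange argument reduces to~\eqref{eq:tangent}. We need no relaxation, no continuity or monotonicity of a demand function, and no separate proof that the minimum exists. An optimum that falls on a breakpoint requires no special treatment, because~\eqref{eq:fit1} and~\eqref{eq:fit2} both allow equality.

\section{Conclusions}

In this paper, we gave a short and self-contained proof that the algorithm of Fisher et al.\ returns the minimum feasible frequency for malleable implicit-deadline sporadic tasks with strictly increasing, concave speedups. The vector found by the algorithm certifies optimality in both directions: it provides weights that exclude every slower clock, and processor counts that schedule the system. For non-decreasing convex power and a fixed number of active cores, the same weights show that varying the frequency cannot lower worst-case average power. The argument relies on all cores sharing one frequency, and it would be interesting to find similar certificates when they do not.

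\begin{thebibliography}{99}

\bibitem{FGHP} N.~Fisher, J.~Goossens, P.~M. Hettiarachchi, and A.~Paolillo, ``Energy minimization for parallel real-time systems with malleable jobs and homogeneous frequencies,'' arXiv:1302.1747, 2013.

\bibitem{CCG} S.~Collette, L.~Cucu, and J.~Goossens, ``Integrating job parallelism in real-time scheduling theory,'' \emph{Information Processing Letters}, vol.~106, no.~5, 2008. Extended version: arXiv:0805.3237.

\bibitem{PGHF} A.~Paolillo, J.~Goossens, P.~M. Hettiarachchi, and N.~Fisher, ``Power minimization for parallel real-time systems with malleable jobs and homogeneous frequencies,'' in \emph{Proc. RTCSA}, 2014.

\bibitem{B04} J.~B{\l}a\.zewicz, M.~Machowiak, J.~W\k{e}glarz, M.~Y. Kovalyov, and D.~Trystram, ``Scheduling malleable tasks on parallel processors to minimize the makespan,'' \emph{Annals of Operations Research}, vol.~129, 2004.

\bibitem{B06} J.~B{\l}a\.zewicz, M.~Y. Kovalyov, M.~Machowiak, D.~Trystram, and J.~W\k{e}glarz, ``Preemptable malleable task scheduling problem,'' \emph{IEEE Transactions on Computers}, vol.~55, no.~4, 2006.

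\bibitem{W82} J.~W\k{e}glarz, ``Modelling and control of dynamic resource allocation project scheduling systems,'' in \emph{Optimization and Control of Dynamic Operational Research Models}, North-Holland, 1982.

\bibitem{BKWM} M.~S. Barketau, M.~Y. Kovalyov, J.~W\k{e}glarz, and M.~Machowiak, ``Scheduling arbitrary number of malleable tasks on multiprocessor systems,'' \emph{Bulletin of the Polish Academy of Sciences: Technical Sciences}, vol.~62, no.~2, 2014.

\bibitem{SS} P.~Sanders and J.~Speck, ``Efficient parallel scheduling of malleable tasks,'' in \emph{Proc. IPDPS}, 2011.

\bibitem{McN} R.~McNaughton, ``Scheduling with deadlines and loss functions,'' \emph{Management Science}, vol.~6, no.~1, 1959.

\bibitem{DPFair} G.~Levin, S.~Funk, C.~Sadowski, I.~Pye, and S.~Brandt, ``DP-FAIR: A simple model for understanding optimal multiprocessor scheduling,'' in \emph{Proc. ECRTS}, 2010.

\bibitem{YDS} F.~Yao, A.~Demers, and S.~Shenker, ``A scheduling model for reduced CPU energy,'' in \emph{Proc. FOCS}, 1995.

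\bibitem{IY} T.~Ishihara and H.~Yasuura, ``Voltage scheduling problem for dynamically variable voltage processors,'' in \emph{Proc. ISLPED}, 1998.

\end{thebibliography}

\end{document}
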